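\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Recovering Shredded Random Arrays in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut a binary $n\times\dots\times n$ array of fixed dimension $d\ge3$ into lines in each of its $d$ directions, and shuffle the lines of each direction. When can the array be recovered, and at what cost? For i.i.d.\ Bernoulli$(p)$ entries with $n^{-d}\ll p\le\frac12$, we show that the threshold for unique reconstruction is
$$np=\Big(1-\frac1d\Big)^2\log n+\frac{d-1}{d^2}\log\log n+O(1).$$
In contrast with matrices, this threshold does not come from a local obstruction. At $np=(1-1/d)^2\log n$, with high probability there are other solutions, but the nearest one differs from the array in $n^{1-1/d+o(1)}$ entries. For $p=\frac12$ we give an algorithm that recovers the array with high probability in time $n^{O(\log n)}$, and we prove a corresponding lower bound for polynomial estimators. A polynomial of degree $O(\log^2n)$ in the shuffled lines recovers a given entry, while for some $\eta>0$ no polynomial of degree $\eta\log^2n$ is asymptotically better than a constant guess.
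\end{abstract}

\section{Introduction}

Atamanchuk, Devroye and Vicenzo \cite{ADV} asked when and how a random matrix can be rebuilt from its unordered rows and columns. We study both questions in higher dimensions, where the answers turn out to be of a different kind.

Fix $d\ge3$ and let $M=(m_v)_{v\in[n]^d}$ be a binary array. The $N=n^d$ elements of $[n]^d$ are called cells. An \emph{$i$-line} is a set of $n$ cells obtained by fixing every coordinate except the $i$th. A \emph{hyperplane} of direction $i$ is obtained by fixing only the $i$th coordinate. Reading $M$ along an $i$-line gives a vector in $\{0,1\}^n$, which we call an \emph{$i$-strip}. We are given the multisets $\cL_1(M),\dots,\cL_d(M)$ of strips in each direction. A \emph{twin} of $M$ is an array $M'\ne M$ such that
$$\cL_i(M')=\cL_i(M)\quad\text{for all }i\in[d],$$
and $M$ is \emph{reconstructible} if it has no twin.

One can picture a three-dimensional fill-in crossword with no black squares. We have the list of words for each direction, and must place them so that they agree wherever they cross.

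Throughout, the entries are independent with $\Prob(m_v=1)=p\le\frac12$, and $\lambda=np$. Logarithms are natural, constants may depend on $d$, and $n$ is assumed to be large. We prove the following.

\begin{enumerate}
\item Put
\begin{equation}\label{star}
\lambda_*=\Big(1-\frac1d\Big)^2\log n+\frac{d-1}{d^2}\log\log n .
\end{equation}
There is a constant $c_0$ such that, with high probability, $M$ is reconstructible if $\lambda\ge\lambda_*+c_0$, and is not if $\lambda\le\lambda_*-c_0$ and $Np\to\infty$ (Theorem \ref{thresh}). For cubes the threshold is $p\sim\frac49\frac{\log n}{n}$.
\item If $\lambda=c\log n$ with $\frac{d-1}{2d-1}<c\le(1-\frac1d)^2$, then with high probability twins exist, but each of them differs from $M$ in polynomially many entries (Theorem \ref{far}).
\item If $\lambda\ge30d^2\log n$, then $M$ can be recovered with high probability in time $\exp(O(p^{-1}\log^2n))$ (Theorem \ref{alg}).
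\item If $p=\frac12$, then the degree that a polynomial in the shuffled strips needs in order to estimate an entry of $M$ is $\Theta(\log^2n)$ (Theorem \ref{degree}).
\end{enumerate}

The last statement is an unconditional bound on polynomials. It suggests that almost every cube, although determined by its strips, cannot be rebuilt in polynomial time. We do not prove a lower bound for general algorithms.

The reason that $d=2$ is special is that a permutation of the rows of a matrix is also a permutation of the positions inside its columns. The problem is thus one of bipartite graph isomorphism, and invariants such as weights tell us where a row belongs. For $d\ge3$ the $n^{d-1}$ lines of one direction can be permuted in ways that have no such meaning for the other directions.

Section 2 reviews related work. Section 3 describes the algorithm, and Section 4 contains its analysis and the bounds on degree. Section 5 locates the threshold. The lemmas used along the way are proved in Section 6.

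\section{Related Work and Motivation}

For matrices, Atamanchuk, Devroye and Vicenzo \cite{ADV} proved reconstructibility when $\lambda\ge(2+\epsilon)\log n$. They also gave an $O(n^2)$ algorithm for $\lambda\ge C\log^2n/(\log\log n)^2$. Balister, Kronenberg, Scott and Tamitegama \cite{BKST} then found the threshold $\lambda=\frac12(\log n+\log\log n)+O(1)$ and showed that $O(n^2)$ time suffices above it. Our notion of reconstructibility is theirs. The obstruction for matrices is a pair of isolated ones, which can exchange rows. So in two dimensions the threshold is local and there is no computational gap. We know of no earlier results for $d\ge3$. Our Lemma \ref{perm} adapts the union bound over permutations in \cite{ADV}.

Shredding belongs to the family of shotgun assembly problems of Mossel and Ross \cite{MR}, who used small blocking configurations to prove non-uniqueness. For random jigsaws, better bounds come from comparing the number of objects with the number of possible observations; see Martinsson \cite{Mar} and Balister, Bollob\'as and Narayanan \cite{BBN}. Lemma \ref{count} applies this idea to the isolated ones of the array alone. Rearranging these ones resembles a planted hypergraph matching problem, for which Adomaityte, Toshniwal, Sicuro and Zdeborov\'a \cite{ATSZ} predicted a discontinuous transition by the cavity method. Most of our work on the threshold goes into showing that no other rearrangement survives to a larger density.

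Low-degree polynomials are a standard model of efficient inference \cite{KWB}, and we use the mean squared error formulation of Schramm and Wein \cite{SW}. Failure at degrees well above $\log n$ is commonly taken as evidence of hardness, although lattice methods beat this prediction in some noiseless problems \cite{ZSWB}. The scales $\log^2n$ and $n^{O(\log n)}$ are familiar from the planted clique problem, as is the idea of searching for a seed of logarithmic size and extending it. Our lower bound uses harmonic analysis on slices of the Boolean cube, as presented by Filmus and Mossel \cite{FM}, and the argument behind the level-$k$ inequalities \cite[Chapter 9]{OD}.

\section{The Reconstruction Algorithm}

Assume that $\lambda\ge30d^2\log n$, and let $k=\lceil30d^2p^{-1}\log n\rceil\le n$. For $2\le j\le d$, a \emph{$j$-plane} is obtained by fixing every coordinate except the first and the $j$th. Its $a$th row is its $1$-line with $j$th coordinate $a$. Its $b$th column is its $j$-line with first coordinate $b$. The algorithm finds a corner of each such plane, and then reads off the position of each $1$-strip.

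\subsection{Part One}

A \emph{$j$-corner} is a sequence $(\rho_1,\dots,\rho_k;\gamma_1,\dots,\gamma_k)$ of $k$ different items of the list $\cL_1(M)$ and $k$ different items of the list $\cL_j(M)$ such that
\begin{equation}\label{corner}
\rho_a(b)=\gamma_b(a)\quad\text{for all }a,b\in[k].
\end{equation}
It is \emph{true} if its strips come, in order, from the first $k$ rows and first $k$ columns of one $j$-plane. Otherwise it is \emph{false}. For each $j$, we list all $j$-corners by exhaustive search.

\subsection{Part Two}

We store the $1$-strips in a trie according to their first $k$ entries. For each $j$-corner and each $a\in[n]$, we look up the $1$-strip that begins with $(\gamma_1(a),\dots,\gamma_k(a))$ and record that its $j$th coordinate is $a$. If the records assign the $1$-strips bijectively to the $1$-lines, we output the resulting array. Otherwise we report failure.

For example, with $n=3$ and $k=2$, the sequence $(100,011;101,011)$ satisfies (\ref{corner}). As a $2$-corner, it says that the $1$-strips beginning with $10$, $01$ and $11$ have second coordinates $1$, $2$ and $3$.

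\subsection{Time Complexity}

Part one examines at most $dn^{2(d-1)k}$ sequences, and part two spends polynomial time on each corner. The total is $n^{O(k)}=\exp(O(p^{-1}\log^2n))$.

\section{Main Results on Recovery}

\begin{theorem}\label{alg}
Let $d\ge3$ and $30d^2\frac{\log n}{n}\le p\le\frac12$. With high probability the algorithm outputs $M$. Its running time is $\exp(O(p^{-1}\log^2n))$, which is $n^{O(\log n)}$ for fixed $p$.
\end{theorem}

To state the bounds on degree, put $X_v=2m_v-1$. A permutation $\pi_i$ of the $i$-lines acts on cells by moving each line and keeping the $i$th coordinate, and so it acts on arrays. The shredded data are
$$Y=(Y^1,\dots,Y^d)\in\{\pm1\}^{dN},\qquad Y^i=\pi_iX,$$
where the $\pi_i$ are uniform and independent of each other and of $X$. The constant guess $0$ estimates any entry of $X$ with mean squared error $1$.

\begin{theorem}\label{degree}
Let $d\ge3$ and $p=\frac12$. There is a constant $\eta>0$ such that the following hold for every cell $o$.
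\begin{enumerate}
\item[(i)] For large $n$, every real polynomial $f$ of degree at most $\eta\log^2n$ has $\E(f(Y)-X_o)^2\ge1-n^{-\eta}$.
\item[(ii)] Some polynomial $f$ of degree $O(\log^2n)$ has $\E(f(Y)-X_o)^2\to0$.
\end{enumerate}
\end{theorem}

Both positive results follow from the next lemma.

\begin{lemma}\label{false}
Under the assumptions of Theorem \ref{alg}, the total number $Z$ of false corners satisfies $\E Z^{2d}\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{alg}]
The probability that two $1$-strips agree in their first $k$ entries is at most $n^{2d}e^{-pk}\to0$. By Lemma \ref{false}, with high probability every corner is true. In that case part two correctly identifies every row of every $j$-plane. Each $1$-line is a row of exactly one $j$-plane for each $j$, so all its coordinates are found.
\end{proof}

\begin{proof}[Proof of Theorem \ref{degree}(ii)]
By symmetry take $o=(1,\dots,1)$, and write the strips with entries $\pm1$. For an item $\rho$ in the list of $1$-strips, let $N_j(\rho)$ be the number of $j$-corners with $\rho_1=\rho$. Equality of two signs $y,y'$ has indicator $(1+yy')/2$, so $N_j(\rho)$ is a polynomial in $Y$ of degree at most $2k^2$. Let
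$$f(Y)=\sum_\rho\rho(1)\prod_{j=2}^dN_j(\rho).$$
Only the strip through $o$ begins a true $j$-corner for every $j$. At most $Z$ strips begin a false corner, and always $N_j(\rho)\le1+Z$. Hence $|f(Y)-X_o|\le Z(1+Z)^{d-1}\le(2Z)^d$, and Lemma \ref{false} applies.
\end{proof}

For the lower bound, the idea is that low-degree polynomials cannot tell $Y^1,\dots,Y^d$ from independent arrays with a common sum. Fix a possible value $\sigma$ of $\sum_vX_v$ with $|\sigma|\le\sqrt{N\log n}$. Let $\Omega$ be the set of sign arrays with that sum. We write $\E_P$ for expectation conditional on $X\in\Omega$, and $\E_Q$ for expectation when $Y$ is uniform on $\Omega^d$. By Stirling's formula, $|\Omega|\ge n^{-d}2^N$.

Call a polynomial $g$ in $Y$ \emph{harmonic} if it is multilinear and $\sum_v\partial g/\partial Y^i_v=0$ for each $i$. Let $|g|$ be the Euclidean norm of its coefficients. We use three known facts, for degrees $k\le\log^2n$.
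\begin{itemize}
\item[(F1)] A polynomial of degree at most $k$ agrees on $\Omega^d$ with a harmonic polynomial of degree at most $k$.
\item[(F2)] The homogeneous parts of a harmonic polynomial $g$ are harmonic and are orthogonal under $Q$. Moreover $\E_Qg^2=(1+o(1))|g|^2$, uniformly in $g$.
\item[(F3)] If $g$ is multilinear of degree at most $k$ and $q\ge2$, then $\|g\|_{L^q(Q)}\le n^{d^2/q}(q-1)^{k/2}|g|$.
\end{itemize}
The first two are proved for one slice in \cite[Section 3]{FM}; see Theorems 3.6 and 3.10, Lemma 3.12 and Section 3.4 there. They pass to $\Omega^d$ by taking tensor products. The third is Bonami's inequality \cite[Theorem 9.21]{OD}, combined with the fact that $Q$ has density at most $n^{d^2}$ with respect to the uniform measure on $\{\pm1\}^{dN}$.

The geometry of the problem enters through the following estimate, whose proof needs a third direction.

\begin{lemma}\label{key}
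There is a constant $\beta\in(0,\frac12]$ such that, for every $\sigma$ as above and every homogeneous harmonic polynomial $g$ of degree $1\le k\le\beta\log^2n$,
$$|\E_P\,g(Y)|\le n^{-\beta\sqrt k}|g|\qquad\text{and}\qquad|\E_P\,X_og(Y)|\le n^{-\beta\sqrt k}|g|.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{degree}(i)]
Let $\eta=\beta^2/16$ and $D=\eta\log^2n$. Fix $\sigma$, and first suppose that $f$ is harmonic of degree at most $D$ with $|f|=1$. Applying Lemma \ref{key} to its homogeneous parts gives
\begin{equation}\label{num}
|\E_PX_of|\le\frac{|\sigma|}N+\sum_{k\ge1}n^{-\beta\sqrt k}=O(n^{-\beta}).
\end{equation}

Next we bound $\E_Pf^2$ from below. By (F1), $f^2=\sum_{k\le2D}g_k$ on $\Omega^d$, where $g_k$ is homogeneous and harmonic of degree $k$. By (F2), $g_0=\E_Qf^2=1+o(1)$. For $1\le k\le 2D$ put $q=4D/k\ge2$. With all norms taken under $Q$, H\"older's inequality and interpolation give
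$$\tfrac12|g_k|^2\le\E_Qg_k^2=\E_Qf^2g_k\le\|f^2\|_1^{1-2/q}\,\|f^2\|_2^{2/q}\,\|g_k\|_q.$$
By (F3), $\|f^2\|_2\le n^{d^2/2}3^D$ and $\|g_k\|_q\le n^{d^2/q}q^{k/2}|g_k|$. Since $n^{2d^2}9^D\le e^{4D}$, we obtain
$$|g_k|\le4e^{4D/q}q^{k/2}=4(e\sqrt q)^k\le4e^{k\sqrt q}=4n^{\beta\sqrt k/2}.$$
A second use of Lemma \ref{key} now shows that
\begin{equation}\label{den}
\E_Pf^2\ge g_0-4\sum_{k\ge1}n^{-\beta\sqrt k/2}\ge\tfrac12.
\end{equation}

By (F1), any polynomial of degree at most $D$ agrees on $\Omega^d$ with $af$ for some real $a$ and some $f$ as above. By (\ref{num}) and (\ref{den}),
$$\E_P(af-X_o)^2\ge1-\frac{(\E_PX_of)^2}{\E_Pf^2}\ge1-O(n^{-2\beta}).$$
Finally, $|\sum_vX_v|\le\sqrt{N\log n}$ with probability at least $1-2n^{-1/2}$ by Hoeffding's inequality. Averaging over $\sigma$ completes the proof.
\end{proof}

\section{Unique Reconstructibility}

We now set computation aside and ask whether the strips determine $M$. Recall $\lambda_*$ from (\ref{star}). The distance between two arrays is the number of cells at which they differ.

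\begin{theorem}\label{thresh}
For each $d\ge3$ there is a constant $c_0$ such that, for $p\le\frac12$,
$$\Prob(M\text{ is reconstructible})\to\begin{cases}1&\text{if }np\ge\lambda_*+c_0,\\0&\text{if }np\le\lambda_*-c_0\text{ and }n^dp\to\infty.\end{cases}$$
\end{theorem}

\begin{theorem}\label{far}
Let $d\ge3$ and $np=c\log n$, where $c$ is fixed and $\frac{d-1}{2d-1}<c\le(1-\frac1d)^2$. Put $\kappa=\frac{2dc-d+1}{d-2}>0$. With high probability $M$ has a twin, and the distance to its nearest twin lies between $n^\kappa/\log^2n$ and $O(n^{dc/(d-1)})$. For $c=(1-\frac1d)^2$, both exponents equal $1-\frac1d$.
\end{theorem}

We identify an array with its set of ones. A one is \emph{isolated} if it is the only one on each of its $d$ lines. The strips record only the multiset of $i$th coordinates of the isolated ones, for each $i$. For example, $\{(1,1,1),(2,2,2),(3,3,3)\}$ and $\{(1,2,3),(2,3,1),(3,1,2)\}$ are twins. In a random array, each relocated one must land on $d$ otherwise empty lines. This is unlikely, but the number of ways to recombine the coordinates makes up for it when enough ones move together.

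\begin{lemma}\label{count}
Suppose that $\lambda=O(\log n)$. Let $I$ be the number of isolated ones and $\mu=\E I$. Then $\mu\sim\lambda n^{d-1}e^{-d\lambda}$ and $\operatorname{Var}I\le\mu+o(\mu^2)$. For every integer $1\le k\le\min(\mu/2,n)$,
$$\Prob\big(I\ge\mu/2\text{ and $M$ has no twin within distance }2k\big)\le\left(\frac{5(2e)^de^{d\lambda}}{k^{d-1}}\right)^k.$$
\end{lemma}

For the other direction we must describe all possible twins. Let $\pi=(\pi_1,\dots,\pi_d)$, where $\pi_i$ permutes the $i$-lines. We say that $\pi$ is \emph{valid} for $M$ if it moves at least one line and $\pi_1M=\dots=\pi_dM$.

\begin{lemma}\label{perm}
If $\lambda\ge2d^2\log n$, then with high probability no $\pi$ is valid. If $\lambda\le2d^2\log n$, then with high probability the following holds.
\begin{itemize}
\item[(G1)] Whenever a valid $\pi$ moves $t$ lines in total, at most $3dt$ ones of $M$ lie on those lines.
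\end{itemize}
\end{lemma}

Let $A,B,C$ be disjoint sets of cells with $A\cup B\neq\emptyset$, and call a line \emph{active} if it meets $A\cup B$. The triple is a \emph{pattern} if
\begin{itemize}
\item[(P1)] every hyperplane contains equally many cells of $A$ and of $B$;
\item[(P2)] every cell of $C$ lies on an active line;
\item[(P3)] a hyperplane that meets $C$ but not $A\cup B$ contains at least two cells of $C$.
\end{itemize}
Its \emph{size} is $u=|A|+|B|+|C|$. It \emph{occurs} in $M$ if the set of ones of $M$ on active lines is exactly $A\cup C$. Its \emph{clusters} are the components of the graph on $A\cup B$ in which two cells are adjacent when they share a line.

Every twin $M'$ gives a pattern that occurs in $M$. Take $A=M\setminus M'$ and $B=M'\setminus M$, and let $C$ be the set of cells of $M\cap M'$ on active lines. The strips determine the number of ones in each hyperplane, so (P1) holds. The two arrays agree on inactive lines, so there is a permutation $\pi_i$ of the active $i$-lines with $\pi_iM=M'$. It moves every active $i$-line.

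To check (P3), let $v\in C$ lie on an active $i$-line. The only hyperplane through $v$ that can miss $A\cup B$ is the one of direction $i$. It also contains $\pi_iv\ne v$, which belongs to $B\cup C$. This proves (P3). Note also that $\pi$ is valid and $|A|=|B|$. So if there are $t$ active lines, (G1) implies
\begin{equation}\label{ut}
u\le2(|A|+|C|)\le6dt.
\end{equation}

The next lemma shows that every cell of a pattern costs a power of $n$, unless it forms a cluster by itself.

\begin{lemma}\label{patterns}
Fix $c>\frac{d-1}{2d-1}$. There are constants $K\ge1$ and $\delta>0$ with the following property. If $c\log n\le\lambda\le2d^2\log n$ and $u\le n^{1-1/(2d)}$, then the expected number of patterns of size $u$ with exactly $j$ one-cell clusters that occur in $M$ is at most
$$K^u\,w_u^{\,j}\,n^{-\delta(u-j)},\qquad\text{where}\quad w_u=\big(\lambda n^{d-1}e^{-2d\lambda}u^{d-2}\big)^{1/2}.$$
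\end{lemma}

Since $w_u$ grows with $u$, this bound cannot be summed over all patterns. The last lemma restricts the range. Put $\nu=(n^{d-1}\log n)^{1/d}$, so that $e^{d\lambda_*}=\nu^{d-1}$.

\begin{lemma}\label{good}
Suppose that $\lambda_*\le\lambda\le2d^2\log n$. There is a set of arrays, called good, that contains $M$ with high probability and has the following property. If two good arrays are twins, and their pattern has size $u$ and $j$ one-cell clusters, then $u\le\nu(\log n)^{O(1)}$, and either $u\le8\nu$ or $u-j\ge u/(2d+2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thresh}]
Suppose first that $\lambda\le\lambda_*-c_0$ and $Np\to\infty$. Then $\mu\to\infty$, so $I\ge\mu/2$ with high probability. We have
$$\mu^{d-1}e^{-d\lambda}\sim(\lambda n^{d-1})^{d-1}e^{-d^2\lambda}.$$
The right side tends to infinity if $\lambda\le1$. It decreases for $\lambda\ge1$, and at $\lambda_*-c_0$ it converges to $(1-1/d)^{2d-2}e^{d^2c_0}$. Also $n^{d-1}e^{-d\lambda}\to\infty$. Take $k=\min(\lfloor\mu/2\rfloor,n)$. If $c_0$ is large, the bound in Lemma \ref{count} is at most $2^{-k}\to0$.

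Now suppose that $\lambda\ge\lambda_*+c_0$. A twin gives a valid $\pi$, so by Lemma \ref{perm} we may assume that $\lambda\le2d^2\log n$. Partition the arrays into classes with the same strips. Arrays in one class have equally many ones, and so are equally likely. If a class has at least two members and just one is good, then its other members carry at least half of its probability. Therefore
$$\Prob(M\text{ has a twin})\le2\,\Prob(M\text{ is not good})+\Prob(M\text{ is good and has a good twin}).$$

The first term tends to $0$. For the second we apply Lemma \ref{patterns}, with $c=(1-1/d)^2$, to the patterns allowed by Lemma \ref{good}. This value of $c$ exceeds $\frac{d-1}{2d-1}$ because $d\ge3$. Since $\lambda e^{-2d\lambda}$ is decreasing in our range and $\lambda_*+c_0\le\log n$,
$$w_u^2\le e^{-2dc_0}(u/\nu)^{d-2}.$$
Choose $c_0$ so large that $Kw_u\le\frac12$ for all $u\le8\nu$. These sizes contribute at most
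\begin{equation}\label{small}
\sum_{u}(u+1)\big(K\max(w_u,n^{-\delta})\big)^u.
\end{equation}
Each term tends to $0$ and is at most $(u+1)2^{-u}$, so the sum tends to $0$. For the remaining sizes $w_u\le(\log n)^{O(1)}$, and their contribution is at most
$$\sum_{u>8\nu}(u+1)\Big((\log n)^{O(1)}n^{-\delta/(2d+2)}\Big)^u\to0.$$
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{far}]
For the upper bound, use Lemma \ref{count} with $k=\lceil K'n^{dc/(d-1)}\rceil$ and a large constant $K'$. This is allowed because $\mu\sim cn^{d-1-dc}\log n$ and $\frac{dc}{d-1}\le1-\frac1d\le d-1-dc$.

For the lower bound, assume (G1). By (\ref{ut}), a twin within distance $n^\kappa/\log^2n$ gives a pattern of size $u\le6d^2n^\kappa/\log^2n$. Since $\kappa\le1-\frac1d$, Lemma \ref{patterns} applies. For these sizes $w_u^2=\lambda(u/n^\kappa)^{d-2}=O(1/\log n)$, so the corresponding sum (\ref{small}) tends to $0$.
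\end{proof}

\section{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{false}]
A \emph{candidate} is a sequence of $k$ distinct $1$-lines and $k$ distinct $j$-lines, for some $j$. For a $j$-plane $P$, let $x_P$ be the number of indices $a$ such that the $a$th $1$-line of the candidate is the $a$th row of $P$. Define $y_P$ in the same way for columns. The \emph{defect} of the candidate is $t=2k-\max_P(x_P+y_P)$. False corners come from candidates with $t\ge1$.

The number of equations in (\ref{corner}) that compare a cell with itself is
$$\sum_Px_Py_P\le\frac14\sum_P(x_P+y_P)^2\le\frac{(2k-t)2k}4=k^2-\frac{kt}2.$$
So at least $kt/2$ equations compare two different cells. Each cell appears in at most two equations, and hence at least $kt/6$ of these equations involve disjoint pairs of cells. The candidate therefore gives a corner with probability at most
$$(1-2p(1-p))^{kt/6}\le e^{-pkt/6}\le n^{-5d^2t}.$$
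For $t\ge1$ there are at most $dn^{d-2}(2kn^{d-1})^t\le n^{2dt}$ candidates of defect at most $t$. Grouping $2d$-tuples of candidates by their largest defect gives $\E Z^{2d}\le\sum_{t\ge1}n^{4d^2t-5d^2t}\to0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{key}]
Let $L=\log^2n$, so that $2k\le L$. Assume that $|g|\le1$, and let $\epsilon\in\{0,1\}$. We bound $\E_PX_o^\epsilon g(Y)$ in five steps.

\medskip\noindent\emph{Step 1: symmetry.}
Let $G_i$ be the group generated by the permutations of the $i$-lines and the permutations of the $i$th coordinate that fix $o_i$. Applying an element of $G_i$ to $Y^i$ alone preserves the law of $(X_o,Y)$. This is clear for permutations of lines. If $\tau$ permutes the $i$th coordinate and fixes $o_i$, put $X'=\tau X$. Then $X'$ has the law of $X$, and $X'_o=X_o$. Moreover $\tau Y^i=\pi_iX'$, while for $j\ne i$ we have $Y^j=(\pi_j\tau^{-1})X'$, and $\pi_j\tau^{-1}$ is a uniform permutation of the $j$-lines.

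Averaging $g$ over $G=G_1\times\dots\times G_d$ preserves harmonicity and homogeneity and does not increase $|g|$. So we may assume that $g$ is $G$-invariant. Then
$$g(Y)=g(X,\dots,X)=\sum_F\hat g(F)\prod_{i=1}^d\prod_{v\in F_i}X_v,$$
where $F=(F_1,\dots,F_d)$ runs over tuples of sets of cells with $\sum_i|F_i|=k$.

\medskip\noindent\emph{Step 2: coefficients.}
Let $r_i$ be the number of $i$-lines that meet $F_i$. Let $s_i$ be the number of values other than $o_i$ taken by the $i$th coordinate on $F_i$. Put $\dim F=\sum_i((d-1)r_i+s_i)$. A cell $v\in F_i$ is \emph{lonely in $F_i$} if $v_i\ne o_i$ and no other cell of $F_i$ shares its $i$-line or its $i$th coordinate. Let $J=J(F)$ be the number of pairs $(i,v)$ with $v$ lonely in $F_i$. We claim that
\begin{equation}\label{coef}
|\hat g(F)|\le(L/n)^{\dim F/2}\,n^{-J/7}.
\end{equation}
The $G$-orbit of $F$ has at least $\prod_i\binom{n^{d-1}}{r_i}\binom{n-1}{s_i}\ge(n/L)^{\dim F}$ members, all with the same coefficient. This proves (\ref{coef}) when $J=0$.

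We continue by induction on $J$. Let $v$ be lonely in $F_i$. For $v'\notin F_i\setminus\{v\}$, let $F^{v'}$ be obtained by replacing $v$ with $v'$ in $F_i$. Harmonicity says that $\sum_{v'}\hat g(F^{v'})=0$. At least $N/2$ choices of $v'$ are again lonely, and for these $F^{v'}$ is in the orbit of $F$. Any other choice lowers $J$ by $1$, $2$ or $3$, and lowers the dimension by some $\Delta\in\{1,d-1,d\}$. There are at most $k^2Nn^{-\Delta}$ choices for each $\Delta$. Hence
$$|\hat g(F)|\le2k^2\sum_\Delta n^{-\Delta}(L/n)^{(\dim F-\Delta)/2}n^{-(J-3)/7}\le6k^2n^{-1/14}(L/n)^{\dim F/2}n^{-J/7},$$
which proves (\ref{coef}).

\medskip\noindent\emph{Step 3: moments.}
Let $\mu_m$ be the $P$-expectation of a product of $m$ distinct entries of $X$. Multiplying this product by $\sum_vX_v=\sigma$ gives $\sigma\mu_m=(N-m)\mu_{m+1}+m\mu_{m-1}$. By induction, $|\mu_m|\le(L/\sqrt N)^m$ for $m\le L$.

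Let $U=F_1\cup\dots\cup F_d$, and let $F_0$ be the set of cells other than $o$ that lie in exactly one of $F_1,\dots,F_d$. The term indexed by $F$ in $\E_PX_o^\epsilon g(Y)$ has absolute value at most
\begin{equation}\label{term}
(L/n)^{\dim F/2}\,n^{-J/7}\,(Ln^{-d/2})^{|F_0|}.
\end{equation}

\medskip\noindent\emph{Step 4: geometry.}
For $i\ge1$, a \emph{piece of type $i$} is an $i$-line that meets $F_i$. It is \emph{owned} by the cells of $F_i$ on it. A piece of type $0$ is a single cell of $F_0$, owned by that cell. Every cell of $U\setminus\{o\}$ owns between $2$ and $d$ pieces, all of different types. Let $t$ be the number of pieces, so that $1\le t\le2k$.

For a hyperplane $H$ of direction $i$ that meets $U$, let $a(H)$ be the number of pieces contained in $H$. Let $b(H)$ be $1$ if $H$ meets $F_i$, and $0$ otherwise. Define
$$x(H)=\begin{cases}a(H)+b(H)-2&\text{if }o\notin H,\\a(H)&\text{if }o\in H.\end{cases}$$
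A piece owned by a cell of $H$ is either contained in $H$ or has type $i$. Hence $x(H)\ge0$. Let $\xi=\sum_Hx(H)$, and let $h$ be the number of hyperplanes that meet $U$ and avoid $o$. A line lies in $d-1$ hyperplanes and a cell lies in $d$, so
\begin{equation}\label{excess}
\xi=\dim F+d|F_0|-2h.
\end{equation}

Call a piece \emph{marked} if it is contained in some $H$ with $x(H)\ge1$. Such an $H$ has $a(H)\le3x(H)$, so at most $3\xi$ pieces are marked. Every piece owned by $o$ is marked. For $v\in U\setminus\{o\}$ there are two cases.

\emph{Case 1: some piece $\ell$ owned by $v$ has another owner $v'$.} We show that all pieces owned by $v$ are marked. Let $\ell$ have type $i$, and let $\ell'$ be any other piece owned by $v$, of type $j$. Since $d\ge3$, there is a hyperplane $H$ through $v$ whose direction is neither $i$ nor $j$. It contains $\ell$ and $\ell'$. If $o\in H$, then $x(H)\ge1$. Otherwise $v'\ne o$, so $v'$ owns a piece other than $\ell$. This piece is not $\ell'$, because $\ell\cap\ell'=\{v\}$. It is either a third piece in $H$ or it forces $b(H)=1$. Again $x(H)\ge1$, so $\ell$ and $\ell'$ are marked.

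\emph{Case 2: $v$ is the only owner of each of its pieces.} Choose $i\ge1$ with $v\in F_i$, and suppose that $v$ is not lonely in $F_i$. The hyperplane $H$ of direction $i$ through $v$ contains a piece $\ell'$ owned by $v$. If $o\in H$, then $\ell'$ is marked. Otherwise $H$ contains another cell of $F_i$, and that cell owns a piece in $H$ different from $\ell'$. Since $b(H)=1$, the piece $\ell'$ is again marked. So at most $J+3\xi$ cells fall under Case 2.

Together the two cases give
\begin{equation}\label{pieces}
t\le3\xi+d(J+3\xi)\le4d(\xi+J).
\end{equation}

\medskip\noindent\emph{Step 5: summation.}
Say that two tuples have the same \emph{shape} if they differ by permutations of the $d$ coordinate ranges that fix $o$, applied to all the $F_i$ at once. A shape contains at most $n^h$ tuples. Each hyperplane counted by $h$ contains a piece, so there are at most $t$ of them in each direction. In particular $\dim F\le2dt$. By (\ref{term}), (\ref{excess}) and (\ref{pieces}), one shape contributes at most
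$$L^{(d+1)t}n^{-\xi/2-J/7}\le L^{(d+1)t}n^{-t/(28d)}.$$

A shape with $t$ pieces has a representative whose cells lie in a fixed $(t+1)\times\dots\times(t+1)$ subgrid containing $o$. Its pieces can be chosen in at most $((d+1)(t+1)^d)^t=L^{O(t)}$ ways. Every cell of $U\setminus\{o\}$ is the intersection of two pieces, so the pieces leave at most $t^2$ possible cells for $U$. Thus $k\le dt^2$, and the number of choices for $F$ given the pieces is at most
$$\binom{dt^2}k\le\Big(\frac{edt^2}k\Big)^k\le e^{2t\sqrt{edk}}\le n^{2t\sqrt{ed\beta}}.$$
If $\beta$ is small enough in terms of $d$, we conclude that
$$|\E_PX_o^\epsilon g(Y)|\le\sum_{t\ge\sqrt{k/d}}\Big(L^{O(1)}n^{2\sqrt{ed\beta}-1/(28d)}\Big)^t\le\sum_{t\ge\sqrt{k/d}}n^{-t/(30d)}\le n^{-\beta\sqrt k},$$
as required.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{count}]
We have $\mu=Np(1-p)^{d(n-1)}\sim\lambda n^{d-1}e^{-d\lambda}$. Two cells on a common line cannot both be isolated ones. For any other two cells, the unions of their lines share at most two cells. Hence $\E I(I-1)\le(1-p)^{-2}\mu^2$, which gives the variance bound.

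Let $\mathcal E$ be the set of arrays with no twin within distance $2k$. Consider pairs $(S,T)$ in which $S\in\mathcal E$ and $T$ is a set of $k$ isolated ones of $S$. Encode such a pair by $S\setminus T$ and, for each $i$, the multiset of $i$th coordinates of $T$. The code determines $\cL_i(S)$: replace $k$ zero strips of $\cL_i(S\setminus T)$ by the appropriate unit vectors. So the arrays in two pairs with the same code are equal, or are twins within distance $2k$. The latter is excluded, and the encoding is injective.

Adding $k$ ones multiplies the probability of an array by $(p/(1-p))^k\le(2p)^k$. Therefore
$$\E\left[\mathbf 1_{\{M\in\mathcal E\}}\binom Ik\right]\le(2p)^k\binom{n+k-1}k^d\le\big(2p(2en/k)^d\big)^k.$$
If $I\ge\mu/2$, then $\binom Ik\ge(\mu/(2k))^k$. The result follows from Markov's inequality and $Np/\mu\sim e^{d\lambda}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{perm}]
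Let $\pi$ move $t\ge1$ lines, and let $V$ be their union, so that $|V|\ge nt/d$. If $\pi$ is valid, then $M$ is constant on the orbits of the group generated by the permutations $\pi_i^{-1}\pi_j$. A cell $v$ is fixed by this group exactly when $\pi_1v=\dots=\pi_dv$. Since $\pi_i$ preserves the $i$th coordinate, the common image must then be $v$. So $v$ is fixed exactly when $v\notin V$, and $V$ is a union of orbits $O$ of size at least two. For $z\ge1$,
$$\E\big[z^{|M\cap V|}\mathbf 1_{\{\pi\text{ valid}\}}\big]\le\prod_{O\subseteq V}\big((1-p)^{|O|}+(zp)^{|O|}\big)\le\big((1-p)^2+z^2p^2\big)^{|V|/2}.$$
If $\lambda\ge2d^2\log n$, take $z=1$. Then $\pi$ is valid with probability at most $e^{-\lambda t/(2d)}\le n^{-dt}$. If $\lambda\le2d^2\log n$, take $z=n^{1/3}$. The right side is at most $1$, so the probability that $\pi$ is valid and $|M\cap V|\ge3dt$ is at most $n^{-dt}$. There are at most $(dn^{d-1})^t$ choices of $\pi$ for each $t$, and $\sum_{t\ge1}(d/n)^t\to0$.
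\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{patterns}]
Put $R=n/u$. For a cluster $Z$, let $\ell(Z)$ and $s(Z)$ be the numbers of lines and of hyperplanes that meet it. Let $s'(Z)$ be the number of hyperplanes that contain unequal numbers of cells of $Z\cap A$ and $Z\cap B$. Then $s'(Z)\ne1$, because the differences in each direction have the same sum $|Z\cap A|-|Z\cap B|$.

\medskip\noindent\emph{Step 1: reduction to single clusters.}
A pattern has $t=\sum_Z\ell(Z)\le du$ active lines, and they cover at least $nt-t^2$ cells. Since $pu\to0$ and $|A|=|B|$, it occurs with probability at most
$$p^{|A|+|C|}e^{-p(nt-t^2-u)}\le e^up^{|C|}\prod_Zp^{|Z|/2}e^{-\lambda\ell(Z)}.$$

Let $\cH$ be the set of hyperplanes that meet $A\cup B\cup C$, and put $h=|\cH|$. By (P1), a hyperplane counted in $s'(Z)$ meets another cluster. By (P2) and (P3), at most $|C|/2$ members of $\cH$ miss $A\cup B$. Hence
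$$h\le\frac{|C|}2+\sum_Z\Big(s(Z)-\frac{s'(Z)}2\Big).$$
There are at most $\binom{dn}h\le R^h(du)^h/h!$ choices of $\cH$ with $h$ members, and $\sum_h(du)^h/h!= e^{du}$. So, at the cost of a factor $e^{O(u)}$, it is enough to fix a grid with at most $u$ hyperplanes in each direction, and to bound the sum of
\begin{equation}\label{weight}
(R^{1/2}p)^{|C|}\prod_Zu\,\omega(Z),\qquad\text{where}\quad\omega(Z)=\frac1uR^{s(Z)-s'(Z)/2}p^{|Z|/2}e^{-\lambda\ell(Z)},
\end{equation}
over the patterns in that grid.

Given $A$ and $B$, at most $du^2$ cells of the grid are available for $C$. The sum of the first factor in (\ref{weight}) over the sets $C$ of size $m$ is at most
$$\binom{du^2}m(R^{1/2}p)^m\le e^{du}\big(\lambda\sqrt{u/n}\big)^m\le e^{du}n^{-m/(5d)}.$$
Let $W_m$ be the sum of $\omega(Z)$ over all connected sets $Z$ of $m$ cells in the grid, with each cell labelled $A$ or $B$. If there are $r$ clusters, listing them in order overcounts by $r!$, and $u^r/r!\le e^u$. There are at most $2^u$ sequences of cluster sizes. So it suffices to show that, for some $\delta>0$,
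$$W_1\le2w_u\qquad\text{and}\qquad W_m\le n^{-\delta m}\quad(2\le m\le u).$$
A single cell has $s=s'=\ell=d$. Hence $W_1\le2u^{d-1}R^{d/2}p^{1/2}e^{-d\lambda}=2w_u$.

\medskip\noindent\emph{Step 2: exploring a cluster.}
Let $m\ge2$, and put $\omega'(Z)=n^{-1}R^{s(Z)}p^{m/2}e^{-\lambda\ell(Z)}$. We show that the sum of $\omega'(Z)$ is at most $n^{-\delta'm}$ for some $\delta'>0$.

Select one cell of $Z$. Call a line \emph{covered} once it contains a selected cell. Process the selected cells in order of selection. To process $v$, scan the cells of $Z$ on the lines through $v$ one at a time, and select, as a child of $v$, each one that lies on a line not yet covered. By connectedness, every line meeting $Z$ is covered at the end. Hence every hyperplane meeting $Z$ contains a selected cell.

There are $e^{O(m)}$ choices for the resulting ordered tree, the directions of its edges and the labels. Given these, there are at most $u^d$ choices for the first cell and at most $u$ for each later selected cell. We charge each cell for its number of choices, for a factor $p^{1/2}$, and for the hyperplanes and lines that it is the first to meet.
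\begin{itemize}
\item The first two cells, together with the factor $n^{-1}$, contribute at most
$$n^{-1}(uR)^{d+1}pe^{-(2d-1)\lambda}\le n^{d-1-(2d-1)c+o(1)}.$$
\item A later selected cell on exactly one previously covered line adds $d-1$ lines and at most one hyperplane. It contributes at most $uRp^{1/2}e^{-(d-1)\lambda}\le n^{1/2-(d-1)c+o(1)}$.
\item A selected cell on two or more previously covered lines adds no hyperplane and at least one line. It contributes at most $up^{1/2}e^{-\lambda}\le n^{(d-1)/(2d)-c+o(1)}$.
\item An unselected cell has all its lines covered. There are at most $m$ covered lines in each direction. By the Loomis--Whitney inequality \cite{LW}, a set of cells that meets at most $m$ lines in each direction has size at most $m^{d/(d-1)}\le m^{3/2}$. So $m'$ unselected cells together contribute at most
$$\frac{(m^{3/2}p^{1/2})^{m'}}{m'!}\le e^m(up)^{m'/2}\le e^mn^{-m'/(5d)}.$$
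\end{itemize}
All the exponents of $n$ are negative, because $c>\frac{d-1}{2d-1}$ and $d\ge3$. This proves the bound for $\omega'$.

If $s'(Z)\ge2$, then $\omega(Z)\le\omega'(Z)$. If $s'(Z)=0$, then $\omega(Z)\le n\,\omega'(Z)$, which is enough when $m\ge2/\delta'$.

\medskip\noindent\emph{Step 3: bounded clusters with $s'(Z)=0$.}
For bounded $m$, the grid contains $O(u^s)$ labelled $m$-sets that meet exactly $s$ hyperplanes. It therefore suffices to show that
$$\phi(Z)=s(Z)-|Z|/2-c\,\ell(Z)\le-\tfrac15.$$
Since $s'(Z)=0$ and $A,B$ are disjoint, $m$ is even and at least $4$. Add the cells one at a time, each after the first sharing a line with an earlier one. After two cells, $\phi=d-(2d-1)c<1$. A further cell meets at most one new hyperplane, and if it does, it meets $d-1$ new lines. As $c>\frac25$, each further cell lowers $\phi$ by at least $\frac3{10}$. The last cell meets no new hyperplane, so it lowers $\phi$ by at least $\frac12$. For $m\ge6$ this gives $\phi<1-\frac9{10}-\frac12<-\frac15$.

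For $m=4$, two cells with the same label cannot share a line, since $s'(Z)=0$ would then force $Z\cap A=Z\cap B$. So the last cell shares lines with at most two others, and it meets a new line. Hence $\phi<1-\frac3{10}-\frac12-\frac25=-\frac15$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{good}]
Let $b=48d^4$. Call a line \emph{light} if it contains at most $b$ ones, and \emph{heavy} otherwise. An array is good if it satisfies (G1) and the following.
\begin{itemize}
\item[(G2)] Each line contains at most $3d$ ones that also lie on a light line of another direction.
\item[(G3)] At most $\nu(\log n)^{db}$ ones have all $d$ of their lines light.
\item[(G4)] There are at most $2\nu$ isolated ones.
\end{itemize}

Since $\lambda\ge\lambda_*$, we have $\mu\le\nu$. So (G4) holds with high probability by Lemma \ref{count} and Chebyshev's inequality. Given $m_v=1$, the lines through $v$ are light independently, each with probability $O(\lambda^{b-1}e^{-\lambda})$. The count in (G3) thus has mean $O(\nu\lambda^{d(b-1)})$, and Markov's inequality applies.

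For (G2), fix a line. Each of its cells is a one on a light crossing line with probability at most $n^{-4/3}$, since $\lambda\ge\frac49\log n$. These events depend on disjoint hyperplanes, so they are independent. The line therefore violates (G2) with probability at most $(n^{-1/3})^{3d}=n^{-d}$, and there are only $dn^{d-1}$ lines. Together with Lemma \ref{perm}, this shows that $M$ is good with high probability.

Now let $M$ and $M'$ be good twins with pattern $(A,B,C)$. Suppose there are $t$ active lines, of which $t'$ are heavy in $M$. The active lines carry the same multisets of strips in both arrays, so $t'$ of them are heavy in $M'$. By (G1), $bt'\le3d^2t$, that is, $t'\le t/(16d^2)$.

A line that meets $A$ is of one of three kinds in $M$. It is heavy, or it is light and passes through a cell of $A$ that lies on a heavy line, or it passes through a cell counted in (G3). Every line through a cell of $A$ is active. So by (G2), the first two kinds account for at most $t'+3d(d-1)t'\le3d^2t'$ lines. The same reasoning applies to $B$ and $M'$. Hence
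$$t\le6d^2t'+2d\nu(\log n)^{db}\le\tfrac38t+2d\nu(\log n)^{db}.$$
With (\ref{ut}), this gives $u\le24d^2\nu(\log n)^{db}$.

Finally, a one-cell cluster whose lines avoid $C$ is an isolated one of $M$ or of $M'$. Each cell of $C$ shares a line with at most $d$ one-cell clusters. By (G4),
$$j\le4\nu+d|C|\le4\nu+d(u-j).$$
So $(d+1)(u-j)\ge u-4\nu$, which is at least $u/2$ when $u>8\nu$.
\end{proof}

\end{document}
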